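\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ex}{\mathrm e}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fI}{\mathfrak I}
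\newcommand{\meas}{\operatorname{meas}}

\begin{document}
\title[Output-based receding horizon control without uniformity]
{Output-based receding horizon control without uniform stabilizability and detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A receding horizon control without terminal cost, fed by an exponential Luenberger observer, is known to stabilize linear parabolic-like equations that are stabilizable and detectable uniformly in the initial time. We remove the uniformity. For bounded coefficients, known over the prediction horizon, it suffices that the times at which the stabilizability and cost-detectability constants exceed $R$ have upper density tending to zero as $R\to\infty$. Every sufficiently long fixed horizon then gives exponential decay from time zero, for arbitrary sampling times between a given positive lower bound and the horizon. The guaranteed rate approaches an averaged minimum of the rates of the observer and of the infinite-horizon optimal feedback. For stationary ergodic coefficients and sensors bounded on the state space, we deduce necessary and sufficient conditions for almost sure stabilization by this scheme. An example with one actuator and one sensor satisfies these conditions and violates the uniform ones.
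\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the stabilization of the system
\begin{equation}\label{sys}
\dot y+Ay+\Arc y=Bu,\qquad y(0)=y_0,\qquad w=\cZ y,
\end{equation}
where $A$ is a diffusion-like operator and $\Arc=\Arc(t)$ is a reaction--convection-like operator. The state $y(t)$ belongs to a Hilbert space $H$. The input $u(t)\in\R^M$ drives $M$ actuators, and the output $w(t)\in\R^S$ collects the readings of $S$ sensors. The initial state is unknown. The operators $B$ and $\cZ$ may depend on time, so devices may be out of service.

Azmi and Rodrigues \cite{AR24} proposed an output-based receding horizon control (ORHC) for \eqref{sys}. A Luenberger observer estimates the state, and the input is assembled from linear-quadratic problems of horizon $T$ started at the estimate. Their main result \cite[Thm.~3.11]{AR24} gives exponential stability for large $T$. Its proof uses stabilizability and detectability with constants independent of the initial time.

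For time-varying systems this uniformity is restrictive. It fails if an unstable mode escapes the actuators or the sensors on arbitrarily long time intervals, however rare these are. This is to be expected with random coefficients. Any fixed horizon is then too short infinitely often. We show that a long fixed horizon can stabilize nevertheless.

\subsection{Main contributions}
Throughout, the coefficients are bounded and, as in \cite{AR24}, the controller knows them over the prediction horizon. We measure stabilizability at time $t$ by a number $\beta(t)$, and detectability through the state penalization by a number $\gamma(t)$. The uniform hypotheses make $\beta$ and $\gamma$ bounded. Given an exponential observer, Theorem~\ref{T:main} strengthens \cite[Thm.~3.11]{AR24} in three ways.
\begin{itemize}
\item Boundedness is replaced by \emph{tightness}: the upper density of $\{t\mid\beta(t)+\gamma(t)>R\}$ tends to zero as $R\to\infty$. No moment condition and no bound on the length of the unfavorable periods is imposed. Boundedness on a set of density $1-d$ does not suffice, for any given $d>0$; see Section~\ref{S:sharp}.
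\item For a given $\tau>0$ and large $T$, all sampling times in $[\tau,T]$ are allowed. This includes the online rule of \cite{AR24}, and the constant sampling time left open in \cite[Sect.~6.2]{AR24}.
\item For large $T$, any rate below a number $\mu_*>0$ independent of $T$ is achieved. If the observer has rate $\mu_1$ and the infinite-horizon optimal feedback has uniform rate $\mu_\infty$, then $\mu_*\ge\min\{\mu_1,\mu_\infty\}$.
\end{itemize}

For stationary ergodic coefficients and sensors bounded on $H$, Theorem~\ref{T:erg} determines when ORHC stabilizes almost surely. The conditions are that every initial state can be brought arbitrarily close to zero at all large times, at whatever cost, and that free solutions unseen by the sensors, or unseen by the cost, tend to zero. In particular, in that setting, ORHC with a cost penalizing the output succeeds whenever any causal output feedback does.

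\subsection{Some related literature}
The closest work after \cite{AR24} is \cite{AR26}. It adds suboptimality estimates, local results for semilinear equations under state feedback, and a Lyapunov analysis of linear ORHC. It keeps the online choice of the sampling times, and its hypotheses RH2 and RH3 are uniform in the initial time. Prescribed sampling times are treated in \cite{AK19}, for full-state feedback and a coercive cost, again under uniform hypotheses. Exponential approximation of the infinite-horizon solution is proved in \cite{BP20} for autonomous equations, and in \cite{SC23} for uniformly controllable and observable finite-dimensional systems with a terminal cost. Varying sampling times are analyzed in \cite{GPSW10}.

Riccati equations with stationary ergodic coefficients were studied in finite dimension by Bougerol \cite{Bou93,Bou95}, including the relation with almost sure stabilizability. Those results concern the filter and the infinite-horizon problem. Predictive control with random losses that are not known in advance is a different problem; see \cite{MCQ19,TL26}. We have not found a stability theorem for a fixed receding horizon under hypotheses like those used here.

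Several of our tools are borrowed. Adding a storage function to the value function is the method of \cite{GMTT05}. Our storage function is the minimum-energy functional of \cite{Mor68}. The observer in Lemma~\ref{L:obs} is the Kalman--Bucy filter, obtained by decoupling as in \cite[Ch.~III]{Lio71}. The rate $\mu_*$ is modeled on the central exponent of \cite{Vin57}, and Lemma~\ref{L:sub} is known for matrix products \cite{BP92}. The main new step is Lemma~\ref{L:cover}, which controls the cumulative effect of moving the horizon through an unfavorable period. It counts balls, in the spirit of entropy arguments in control \cite{NEMM04}.

\subsection{Contents}
Section~\ref{S:orhc} describes the algorithm. Section~\ref{S:stab} contains the assumptions and the proof of the main result. Section~\ref{S:erg} treats ergodic coefficients, and Section~\ref{S:ex} a concrete parabolic equation. Section~\ref{S:concl} discusses the limits of the results.

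\section{Output based receding horizon control}\label{S:orhc}
Let $V\subseteq H=H'\subseteq V'$ and $H_Q$ be real separable Hilbert spaces. We write $|\cdot|$ for the norms of $H$, $H_Q$ and Euclidean spaces, $\|\cdot\|$ for operator norms, and $\mathbb B$ for the closed unit ball of $H$. We set
\[
\cD y:=\dot y+Ay+\Arc y,\qquad \cW(s,t):=\{y\in L^2(s,t;V)\mid \dot y\in L^2(s,t;V')\}.
\]
The evolution operator of $\cD y=0$ is denoted by $\Phi(t,s)$. The hypotheses on the operators are listed in Section~\ref{S:ass}.

\subsection{The optimal control problems}
Fix a state-penalization operator $Q=Q(t)\in\cL(V,H_Q)$. For $0\le s\le e\le\infty$ and $x\in H$, let
\begin{equation}\label{value}
\cV(s,e;x):=\inf\Big\{\int_s^e\big(|Qy|^2+|u|^2\big)\,dt\ \Big|\ \cD y=Bu,\ y(s)=x\Big\}.
\end{equation}
The square-integrable pairs $(Qy,u)$ in \eqref{value} form a closed affine subspace. Hence, if the infimum is finite for all $x$, the minimizer is unique and linear in $x$. We denote the optimal input by $u_e^*(\cdot;s,x)$ and the optimal state by $Y_e(\cdot,s)x$, and we write $Y:=Y_\infty$. By dynamic programming, the tail of an optimal pair is optimal. Thus $Y_e(t,r)Y_e(r,s)=Y_e(t,s)$.

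\subsection{The observer}
Given an output injection operator $\fI(t)\in\cL(\R^S,H)$, the estimate $\widehat y$ solves
\begin{equation}\label{observer}
\cD\widehat y=Bu+\fI(\cZ\widehat y-w),\qquad \widehat y(0)=\widehat y_0 .
\end{equation}
Whatever the input is, the error $z:=\widehat y-y$ satisfies
\begin{equation}\label{error}
\cD z=\fI\cZ z,\qquad z(0)=z_0:=\widehat y_0-y_0 .
\end{equation}

\subsection{The algorithm}
Given $T\ge\tau>0$, we call a sequence $(t_n)_{n\in\N}$ \emph{admissible} if $t_0=0$ and $\tau\le t_{n+1}-t_n\le T$ for all $n$.

\begin{algo}\label{alg}
Set $t_0=0$. For $n=0,1,2,\dots$:
\begin{enumerate}
\item Compute $u^*_{t_n+T}(\cdot;t_n,\widehat y(t_n))$.
\item Choose any $t_{n+1}\in[t_n+\tau,t_n+T]$.
\item On $(t_n,t_{n+1})$, let $u_{\rm orh}$ be the computed input and apply it to \eqref{sys}.
\item Solve \eqref{observer} on $(t_n,t_{n+1})$ with the measured output.
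\end{enumerate}
\end{algo}
The resulting state of \eqref{sys} is denoted by $y_{\rm orh}$. Algorithm~1 of \cite{AR24} is the case in which $t_{n+1}$ is the last minimizer in $[t_n+\tau,t_n+T]$ of the norm of the predicted state. Our estimates will be uniform over admissible sequences, so the choice in step (2) may depend on the data.

\subsection{Theoretical strategy}
We construct a quadratic form that does not increase while the end of the horizon stays fixed. At $t_{n+1}$ the end moves, and the form may grow by a factor $J_n$. The main task is to show that these factors have a small exponential growth rate when $T$ is large.

During an unfavorable period of length $l$, a single $J_n$ can be exponentially large in $l$. Multiplying the individual bounds gives $\ex^{Cl^2}$, which tightness cannot compensate. We use the compactness of the parabolic flow to bound the whole product by $\ex^{Cl}$. On most of the remaining time, the closed loop is close to $Y$, and this gives the rate.

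\section{Stabilizing property of the ORHC input}\label{S:stab}

\subsection{Stabilizability and detectability}
Norms of time-dependent operators are essential suprema in time. With $c_Q:=1+2\|Q\|^2$, define
\[
\beta(t):=\max\Big\{c_Q,\ \sup_{|x|\le1}\cV(t,\infty;x)\Big\}\in[1,\infty].
\]
For $y\in\cW(0,t)$ and $x\in H$, define
\[
\cE_t(y):=|y(0)|^2+\int_0^t\big(|Qy|^2+|\cD y|_{V'}^2\big)\,dr,\qquad
\cS_t(x):=\min_{y(t)=x}\cE_t(y),
\]
with $\cS_0(x)=|x|^2$. Under the assumptions below, $\cE_t^{1/2}$ is an equivalent Hilbert norm on $\cW(0,t)$. Hence the minimum exists and $\cS_t$ is a quadratic form. Let $\gamma(t)$ be the least number in $[1,\infty)$ such that
\[
|x|^2\le\gamma(t)\,\cS_t(x)\qquad\text{for all }x\in H .
\]
We write $\gamma_\cZ$ for the function obtained with $\cZ$ in place of $Q$.

\begin{definition}
A measurable function $\kappa\colon[0,\infty)\to[0,\infty]$ is \emph{tight} if
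\[
\lim_{R\to\infty}\limsup_{t\to\infty}\frac1t\meas\{r\in[0,t]\mid\kappa(r)>R\}=0 .
\]
\end{definition}

\subsection{Assumptions}\label{S:ass}
\begin{assumption}\label{A1}
The embedding $V\subseteq H$ is dense and compact. The operator $A\in\cL(V,V')$ is symmetric, and $V$ is normed by $|y|_V^2=\langle Ay,y\rangle$.
\end{assumption}
We fix $c_V$ with $|y|^2\le c_V|y|_V^2$. Then also $|y|_{V'}^2\le c_V|y|^2$.

\begin{assumption}\label{A2}
The operators $\Arc(t)\in\cL(V,V')$, $B(t)\in\cL(\R^M,V')$, $Q(t)\in\cL(V,H_Q)$ and $\cZ(t)\in\cL(V,\R^S)$ are strongly measurable and essentially bounded in $t$, and
\[
|\langle\Arc(t)y,q\rangle|\le C_{\rm rc}\big(|y|_V|q|+|y|\,|q|_V\big)\qquad\text{for all }y,q\in V.
\]
\end{assumption}

\begin{assumption}\label{A3}
The operator $\fI$ belongs to $L^\infty_{\rm loc}([0,\infty),\cL(\R^S,H))$, and there are $C_1,\mu_1>0$ such that the solutions of \eqref{error} satisfy $|z(t)|\le C_1\ex^{-\mu_1t}|z_0|$ for $t\ge0$.
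\end{assumption}

\begin{assumption}\label{A4}
The functions $\beta$ and $\gamma$ are tight.
\end{assumption}

Assumption~\ref{A3} concerns the initial time $0$ only. Lemma~\ref{L:obs} constructs such an $\fI$ when $\gamma_\cZ$ is tight and the sensors are bounded on $H$.

\begin{remark}\label{R:unif}
The hypotheses of \cite[Thm.~3.11]{AR24} imply ours. Here we read exponential stability as uniform in the initial time, which is how it is used in \cite[Eqs.~(3.2) and~(3.4)]{AR24}. Only Assumption~\ref{A4} needs an argument. Let $F\in L^\infty(0,\infty;\cL(V,H))$ make $\cD y=Fy$ uniformly exponentially stable. Energy estimates on unit intervals and the discrete Duhamel formula show that $\cD y=Fy+f$ implies
\[
|y(t)|^2+\int_s^t|y|_V^2\le C\Big(|y(s)|^2+\int_s^t|f|_{V'}^2\Big),
\]
with $C$ independent of $s$ and $t$. For a stabilizing feedback $\mathfrak K$, the choice $F=B\mathfrak K$, $f=0$ shows that $\beta$ is bounded. For an injection $\mathfrak L$ detecting through $Q$, the choice $F=\mathfrak LQ$, $f=\cD y-\mathfrak LQy$ shows that $\gamma$ is bounded.
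\end{remark}

\subsection{Auxiliary results}
For $R\ge1$ we introduce
\[
\cG_R:=\{t\ge0\mid\beta(t)\le R,\ \gamma(t)\le R\},\qquad m_R(s,t):=\meas([s,t]\setminus\cG_R),
\]
and $\delta(R):=\limsup_{t\to\infty}t^{-1}m_R(0,t)$. Assumption~\ref{A4} says that $\delta(R)\to0$. For $a,b\ge0$ and $c>0$, Fubini's theorem and Markov's inequality give
\begin{equation}\label{markov}
\meas\{r\in[0,t]\mid m_R((r-a)^+,r+b)>c\}\le\frac{a+b}{c}\,m_R(0,t+b).
\end{equation}

\begin{lemma}\label{L:basic}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There are $c_0,c_1\ge1$ such that, for $0\le s\le t$,
\begin{gather}
|y(t)|^2+\frac12\int_s^t|y|_V^2\le\ex^{c_0(t-s)}\Big(|y(s)|^2+\int_s^t|\cD y|_{V'}^2\Big),\qquad y\in\cW(s,t),\label{energy}\\
\beta(s)\le\ex^{c_0(t-s)}\beta(t),\qquad\gamma(t)\le\ex^{c_0(t-s)}\gamma(s),\qquad \cS_t(x)\le c_1|x|^2,\label{slow}\\
\gamma(t)\le R\exp\big(c_0\meas\{r\in[0,t]\mid\gamma(r)>R\}\big),\qquad R\ge1.\label{subexp}
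\end{gather}
For each $\tau\in(0,1]$, the union of the sets $\Phi(t,s)\mathbb B$ with $\tau\le t-s\le1$ is relatively compact in $H$.
\end{lemma}
\begin{proof}
Young's inequality gives $\frac{d}{dt}|y|^2+\frac12|y|_V^2\le8C_{\rm rc}^2|y|^2+|\cD y|_{V'}^2$, hence \eqref{energy}. The inequality for $\gamma$ in \eqref{slow} follows from \eqref{energy} and $\gamma\ge1$. Using the zero input on $(s,t)$ and $\beta\ge c_Q$, we get
\[
\cV(s,\infty;x)\le\beta(t)\Big(\frac12\int_s^t|y|_V^2+|y(t)|^2\Big),\qquad y=\Phi(\cdot,s)x,
\]
which gives the inequality for $\beta$. In particular, $\ex^{c_0t}\beta(t)$ and $\ex^{-c_0t}\gamma(t)$ are monotone, so $\beta$ and $\gamma$ are measurable. To bound $\cS_t$, take $y(r)=\ex^{-(t-r)A}x$, for which $\cD y=2Ay+\Arc y$ and $\int_0^t|y|_V^2\le|x|^2/2$. For \eqref{subexp}, recall that $\gamma(0)=1$, and apply \eqref{slow} from times $s$ with $\gamma(s)\le R$ approaching $\sup\{r\le t\mid\gamma(r)\le R\}$.

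The last claim is clear if $\dim H<\infty$. Otherwise, let $y=\Phi(\cdot,s)x$ with $|x|\le1$. Let $q$ be the projection of $y$ onto the eigenspaces of $A$ with eigenvalues at least $\alpha$. Then
\[
\tfrac{d}{dt}|q|^2+2|q|_V^2\le2C_{\rm rc}\big(\alpha^{-1/2}|y|_V+|y|\big)|q|_V ,
\]
and so $\frac{d}{dt}|q|^2+\alpha|q|^2\le2C_{\rm rc}^2(\alpha^{-1}|y|_V^2+|y|^2)$. By \eqref{energy},
\[
|q(t)|^2\le\ex^{-\alpha\tau}+6C_{\rm rc}^2\ex^{c_0}\alpha^{-1}.
\]
This tends to zero as $\alpha\to\infty$, while $y(t)-q(t)$ lies in a bounded finite-dimensional set.
\end{proof}

In the rest of this section, Assumptions~\ref{A1}--\ref{A4} hold. Some $\cG_R$ is then unbounded, so $\beta$ is finite and locally bounded by \eqref{slow}. Thus $Y$ is well defined and locally bounded. We set
\[
K:=\max\{1,2\|B\|^2\},\qquad L(s,e;x):=\cS_s(x)+K\cV(s,e;x),\qquad \rho_R:=\frac1{2c_VR(1+KR^2)} .
\]
The form $L$ is nondecreasing in $e$, and
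\begin{equation}\label{Lbounds}
\frac{|x|^2}{\gamma(s)}\le\cS_s(x)\le L(s,e;x)\le\min\big\{(c_1+K\beta(s))|x|^2,\ (1+K\beta(s)\gamma(s))\cS_s(x)\big\}.
\end{equation}

\begin{lemma}\label{L:diss}
Let $s\le e\le\infty$ and $y=Y_e(\cdot,s)x$. The function $t\mapsto L(t,e;y(t))$ is nonincreasing, and
\begin{equation}\label{decay}
L(t,e;y(t))\le\exp\big(-\rho_R\meas([s,t]\cap\cG_R)\big)L(s,e;x).
\end{equation}
If $e<\infty$ and $\meas([s,e]\cap\cG_R)\ge m>0$, then
\begin{equation}\label{tail}
|u_e^*(\cdot;s,x)-u_\infty^*(\cdot;s,x)|_{L^2(s,e)}^2\le\cV(s,\infty;x)-\cV(s,e;x)\le R^2\ex^{-\rho_Rm}L(s,e;x).
\end{equation}
\end{lemma}
\begin{proof}
Write $u$ for the optimal input and $\Lambda(t):=L(t,e;y(t))$. Let $s\le r<t$ and $\sigma\ge0$, and let $\widetilde y$ realize $\cS_r(y(r))$. We estimate $\cS_t(y(t))$ with the function equal to $\ex^{-\sigma(t-r)}\widetilde y$ on $[0,r]$ and to $\ex^{-\sigma(t-\cdot)}y$ on $[r,t]$. On the second interval its image under $\cD$ is $\ex^{-\sigma(t-\cdot)}(Bu+\sigma y)$. Hence
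\[
\cS_t(y(t))\le\ex^{-2\sigma(t-r)}\cS_r(y(r))+K\int_r^t\big(|Qy|^2+|u|^2\big)+2c_V\sigma^2\int_r^t|y|^2 .
\]
By dynamic programming,
\[
\Lambda(t)-\Lambda(r)\le(\ex^{-2\sigma(t-r)}-1)\cS_r(y(r))+2c_V\sigma^2\int_r^t|y|^2 .
\]
The choice $\sigma=0$ gives monotonicity. At a point $r$ where $\Lambda$ is differentiable, take $\sigma=(2c_V\gamma(r))^{-1}$, divide by $t-r$, and let $t\downarrow r$. This gives $\Lambda'(r)\le-\sigma\cS_r(y(r))$. By \eqref{Lbounds}, $\Lambda'\le-\rho_R\Lambda$ almost everywhere in $\cG_R$. The increment of a nonincreasing function is at most the integral of its derivative. Applied to $\log\Lambda$, this proves \eqref{decay}, the case $\Lambda(t)=0$ being trivial.

For any input $v$, the cost on $(s,e)$ exceeds $\cV(s,e;x)$ by at least $|v-u_e^*|_{L^2}^2$. Taking $v=u_\infty^*$ gives the first inequality in \eqref{tail}. For $m'<m$, choose $t\in[s,e]\cap\cG_R$ with $\meas([s,t]\cap\cG_R)\ge m'$. Switching at $t$ to the infinite-horizon optimal input, we obtain
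\[
\cV(s,\infty;x)-\cV(s,e;x)\le R|y(t)|^2\le R^2\Lambda(t)\le R^2\ex^{-\rho_Rm'}L(s,e;x).
\]
Now let $m'\to m$.
\end{proof}

Decreasing $\tau$ enlarges the class of admissible sequences, so from now on we suppose that $\tau\le1/2$. Consider a partition
\begin{equation}\label{partition}
0=e_0<e_1<\cdots,\qquad\tau\le e_{j+1}-e_j\le1,
\end{equation}
and define
\[
O_jx:=Q\Phi(\cdot,e_j)x\in L^2(e_j,e_{j+1};H_Q),\qquad \cK_j:=\{x\mid\cS_{e_j}(x)\le1\},
\]
\[
G_j:=\sup_{x\in\cK_j}|O_jx|_{L^2},\qquad g_j:=\log(1+G_j).
\]
The point of the next lemma is that $c_*$ does not depend on $R$.

\begin{lemma}\label{L:cover}
There is $c_*>0$ and, for each $R\ge1$, there is $h(R)\ge0$ such that, for every partition \eqref{partition} and every $t\ge0$,
\[
\sum_{j:\ e_j\le t}(g_j-h(R))^+\le c_*\,m_R(0,t).
\]
\end{lemma}
\begin{proof}
By \eqref{energy} there is $c\ge1$, independent of $j$ and of the partition, with two properties. First, $\|O_j\|\le c$. Second, if $v\in\cW(e_j,e_{j+1})$ satisfies $v(e_j)=0$ and $|\cD v|_{L^2(V')}\le1$, then $|v(e_{j+1})|\le c$ and $1+|Qv|_{L^2}\le c$.

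Write $\Phi_j:=\Phi(e_{j+1},e_j)$. By Lemma~\ref{L:basic}, for every $r>0$ there is an integer $N(r)$, independent of $j$ and of the partition, such that $N(r)$ closed balls of radius $c$ cover $\Phi_j(r\mathbb B)$. Let $\cN_j\in[1,\infty]$ be the least number of closed balls of radius $2c$ that cover $\cK_j$.

\emph{Step 1: an inclusion.} Let $\Sigma_j:=\{x\in\cK_j\mid|O_jx|_{L^2}\le c\}$. We claim that
\begin{equation}\label{incl}
\cK_{j+1}\subseteq\Phi_j\Sigma_j+c\,\mathbb B .
\end{equation}
A point of $\cK_{j+1}$ has the form $y(e_{j+1})$ with $\cE_{e_{j+1}}(y)\le1$. Then $x:=y(e_j)\in\cK_j$, and $y=\Phi(\cdot,e_j)x+v$ on $(e_j,e_{j+1})$, with $v$ as above. Thus $|O_jx|_{L^2}\le1+|Qv|_{L^2}\le c$, which proves \eqref{incl}.

\emph{Step 2: a large $G_j$ reduces the covering number.} Suppose that $\cN_j<\infty$. We claim that
\begin{equation}\label{drop}
\cN_{j+1}\le\frac{\overline c\,\cN_j}{1+G_j},\qquad\overline c:=23c^2N(4c).
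\end{equation}
Choose $x_*\in\cK_j$ with $|O_jx_*|_{L^2}\ge G_j/2$. On the segment $[0,x_*]\subseteq\cK_j$ there are
\[
k\ge\max\Big\{1,\frac{G_j}{22c^2}\Big\}\ge\frac{1+G_j}{23c^2}
\]
points $x_1,\dots,x_k$ whose images under $O_j$ are at mutual distances at least $11c^2$. By convexity, the translates $x_i+\Sigma_j$ lie in $2\cK_j$, which is covered by $\cN_j$ balls of radius $4c$.

The $O_j$-images of points in different translates are at distance at least $11c^2-2c>8c^2$. The images of two points in one ball are at distance at most $8c^2$. So no ball meets two translates. Hence some translate, and therefore $\Sigma_j$, is covered by at most $\cN_j/k$ balls of radius $4c$. The image of each such ball under $\Phi_j$ is covered by $N(4c)$ balls of radius $c$. Now \eqref{incl} gives \eqref{drop}.

\emph{Step 3: summation.} Put $R':=\ex^{c_0}R$, and call $j$ \emph{bad} if $\gamma(e_j)>R'$. The index $0$ is not bad. Split the indices with $e_j\le t$ into runs $i,i+1,\dots,i+l$, with $l\ge0$, in which $i$ is not bad and the others are bad. Since $\cK_i\subseteq\sqrt{R'}\,\mathbb B$, we have $G_i\le c\sqrt{R'}$ and, by \eqref{incl}, $\cN_{i+1}\le N(\sqrt{R'})$. Multiplying \eqref{drop} over $j=i+1,\dots,i+l$ and using $\cN_{i+l+1}\ge1$, we find
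\[
\sum_{j=i}^{i+l}g_j\le h+l\log\overline c,\qquad h=h(R):=\log\big((1+c\sqrt{R'})N(\sqrt{R'})\big).
\]
Since the $g_j$ and $h$ are nonnegative,
\[
\sum_{j=i}^{i+l}(g_j-h)^+\le\Big(\sum_{j=i}^{i+l}g_j-h\Big)^+\le l\log\overline c .
\]
If $j$ is bad, then $\gamma>R$ on $(e_j-\tau,e_j]$ by \eqref{slow}. These intervals are disjoint, so there are at most $m_R(0,t)/\tau$ bad indices with $e_j\le t$. The lemma follows with $c_*=\tau^{-1}\log\overline c$.
\end{proof}

Below, $D$ denotes constants that may change from line to line and may depend on $T$, on the coefficients, and on the parameters already chosen. They never depend on the admissible sequence, on the running times and indices, or on the initial states. For an admissible sequence, define
\[
J_n:=\sup_{x\ne0}\frac{L(t_{n+1},t_{n+1}+T;x)}{L(t_{n+1},t_n+T;x)}\ge1 .
\]

\begin{lemma}\label{L:jumps}
For each $\varepsilon>0$ there is $T_1$ such that, for every $T\ge T_1$ and every admissible sequence,
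\[
\sum_{n:\ t_{n+1}\le t}\log J_n\le3\varepsilon t+D,\qquad t\ge0.
\]
\end{lemma}
\begin{proof}
Choose $R_1$ with $2c_*\delta(R_1)<\varepsilon$. Set
\[
h:=h(R_1),\qquad c_h:=\tau^{-1}(\log K+2h),\qquad \eta:=\min\Big\{\frac14,\frac{\varepsilon}{16c_0}\Big\}.
\]
Then choose $R$ with $3c_h\delta(R)<\eta\varepsilon$. None of these numbers depends on $T$. Write $s=t_{n+1}$. We distinguish three cases.

\noindent$\bullet$ Case $m_R(t_n,t_n+2T)\le\eta T$ and $s-t_n\le T/2$. The set $[s,t_n+T]\cap\cG_R$ has measure at least $T/4$. By \eqref{tail}, for large $T$,
\[
\log J_n\le KR^2\ex^{-\rho_RT/4}\le\varepsilon\tau\le\varepsilon(t_{n+1}-t_n).
\]

\noindent$\bullet$ Case $m_R(t_n,t_n+2T)\le\eta T$ and $s-t_n>T/2$. The intervals $[s-2\eta T,s]$ and $[s,s+2\eta T]$ lie in $[t_n,t_n+2T]$, so both meet $\cG_R$. By \eqref{slow}, $\beta(s)\gamma(s)\le R^2\ex^{4c_0\eta T}$. By \eqref{Lbounds}, for large $T$,
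\[
\log J_n\le\log(2KR^2)+4c_0\eta T\le\varepsilon T/2\le\varepsilon(t_{n+1}-t_n).
\]

\noindent$\bullet$ Case $m_R(t_n,t_n+2T)>\eta T$. The points $0,t_0+T,t_1+T,\dots$ are at least $\tau$ apart. Divide each gap into pieces of length in $[\tau,2\tau]$. This gives one partition \eqref{partition}, used for all $n$. Let $I_n:=\{j\mid t_n+T\le e_j<t_{n+1}+T\}$, which has at most $(t_{n+1}-t_n)/\tau$ elements.

For $j\in I_n$ we have $s\le e_j$. Extend the optimal input on $(s,e_j)$ by zero, and put $x':=Y_{e_j}(e_j,s)x$. By Lemma~\ref{L:diss},
\[
\cV(s,e_{j+1};x)-\cV(s,e_j;x)\le|O_jx'|_{L^2}^2\le G_j^2\cS_{e_j}(x')\le G_j^2L(s,e_j;x).
\]
Hence $L(s,e_{j+1};x)\le K\ex^{2g_j}L(s,e_j;x)$, and
\[
\log J_n\le c_h(t_{n+1}-t_n)+2\sum_{j\in I_n}(g_j-h)^+ .
\]

In the third case, every $r\in[t_n,t_{n+1}]$ satisfies $m_R((r-T)^+,r+2T)>\eta T$. By \eqref{markov}, the steps of this kind contained in $[0,t]$ have total length at most $3\eta^{-1}m_R(0,t+2T)$. The sets $I_n$ are disjoint, so Lemma~\ref{L:cover} gives
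\[
\sum_{t_{n+1}\le t}\log J_n\le\varepsilon t+3c_h\eta^{-1}m_R(0,t+2T)+2c_*m_{R_1}(0,t+T).
\]
By the choice of $R$ and $R_1$, the right-hand side is at most $3\varepsilon t+D$.
\end{proof}

We next define the rate. For an integer $W\ge1$, let $\lambda_W(r)$ be the largest $\lambda\in[0,\mu_1]$ with $\|Y(r+W,r)\|\le\ex^{-\lambda W}$, and let $\lambda_W(r)=0$ if there is none. The evolution property and the local boundedness of $Y$ make $r\mapsto Y(r+W,r)x$ right-continuous, so $\lambda_W$ is measurable. Set
\begin{equation}\label{mustar}
\overline\lambda_W:=\liminf_{t\to\infty}\frac1t\int_0^t\lambda_W(r)\,dr,\qquad\mu_*:=\limsup_{W\to\infty}\overline\lambda_W .
\end{equation}

\begin{lemma}\label{L:rate}
We have $0<\mu_*\le\mu_1$. If $\|Y(t,s)\|\le C\ex^{-\mu_\infty(t-s)}$ for all $t\ge s\ge0$, then $\mu_*\ge\min\{\mu_1,\mu_\infty\}$.
\end{lemma}
\begin{proof}
Only the positivity is not immediate. Choose $R$ with $\delta(R)\le1/8$. By \eqref{markov}, the times $r$ with $r,r+W\in\cG_R$ and $m_R(r,r+W)\le W/2$ have lower density at least $1-4\delta(R)\ge1/2$. For such $r$, \eqref{Lbounds} and \eqref{decay} give
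\[
\|Y(r+W,r)\|^2\le R(c_1+KR)\ex^{-\rho_RW/2}.
\]
Therefore $\mu_*\ge\frac12\min\{\mu_1,\rho_R/4\}$.
\end{proof}

The last auxiliary result concerns the closed loop without estimation error. Its step maps are $F_n:=Y_{t_n+T}(t_{n+1},t_n)$.

\begin{lemma}\label{L:nominal}
For each $\varepsilon'>0$ there are $W$ with $\overline\lambda_W>\mu_*-\varepsilon'$ and $T_0\ge\tau$ such that, for every $T\ge T_0$ and every admissible sequence,
\[
\|F_{n-1}\cdots F_k\|\le D\exp\Big(\varepsilon't_n-\int_{t_k}^{t_n}\lambda_W\Big),\qquad0\le k\le n .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon\in(0,1/2]$ satisfy $(5+c_0+16\mu_1)\varepsilon\le2\varepsilon'$. Choose $R$ with $\delta(R)<\varepsilon$. Then choose $W$ with
\[
\overline\lambda_W>\mu_*-\varepsilon',\qquad4R(c_1+KR)\le\ex^{2\varepsilon W}.
\]
Let $T\ge\max\{T_1,4W/\varepsilon\}$, with $T_1$ from Lemma~\ref{L:jumps}.

For $t\in[t_i,t_{i+1})$, put $e(t):=t_i+T$. Given $x\in H$, define $y$ by $y(t_k)=x$ and $y(t)=Y_{t_i+T}(t,t_i)y(t_i)$ on $[t_i,t_{i+1}]$, for $i\ge k$. We may suppose that $y(t_n)\ne0$. Then $y$ does not vanish on $[t_k,t_n]$. By Lemma~\ref{L:diss} and the definition of $J_i$, the function
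\[
\varphi(t):=\log L(t,e(t);y(t))-\sum_{i:\ t_k<t_{i+1}\le t}\log J_i
\]
is nonincreasing on that interval.

\emph{Step 1: most times are regular.} Call $r\ge0$ \emph{regular} if
\[
r,\ r+W\in\cG_R,\qquad m_R(r,r+\varepsilon T)\le\varepsilon T/4,\qquad e(r)\ge r+\varepsilon T .
\]
The last condition fails only at times $r\in(t_i+(1-\varepsilon)T,t_{i+1})$. Each nonempty interval of this kind has length at most $\varepsilon T$ and is preceded by at least $T/2$ time units of the same step. So these times occupy at most $2\varepsilon t$ of $[0,t]$. By \eqref{markov}, the nonregular times in $[0,t]$ have measure at most
\begin{equation}\label{nonreg}
2m_R(0,t+W)+4m_R(0,t+T)+2\varepsilon t\le8\varepsilon t+D .
\end{equation}

\emph{Step 2: decay after a regular time.} Let $r\in[t_k,t_n-W]$ be regular. Let $r\le s\le s'\le r+W$ and $e\ge r+\varepsilon T$. Then $\beta(s)\le R\ex^{c_0W}$ and $\meas([s,e]\cap\cG_R)\ge\varepsilon T/2$. By \eqref{energy}, \eqref{Lbounds} and \eqref{tail},
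\[
\|Y_e(s',s)\|+\|Y(s',s)\|\le C,\qquad\|Y_e(s',s)-Y(s',s)\|\le C\ex^{-\rho_R\varepsilon T/4},
\]
where $C$ depends on $R$ and $W$, but not on $r$ or $T$.

The state $y(r+W)$ is obtained from $y(r)$ by a product of at most $W/\tau+2$ such operators $Y_e(s',s)$. The corresponding product of the $Y(s',s)$ is $Y(r+W,r)$. Replacing the factors one at a time, we obtain $T_0$, independent of $r$ and of the sequence, such that for $T\ge T_0$
\[
|y(r+W)-Y(r+W,r)y(r)|\le\ex^{-\mu_1W}|y(r)| .
\]
If $\lambda_W(r)>0$, it follows that $|y(r+W)|\le2\ex^{-W\lambda_W(r)}|y(r)|$. By \eqref{Lbounds}, the choice of $W$, and $J_i\ge1$,
\begin{equation}\label{block}
\varphi(r+W)-\varphi(r)\le2\varepsilon W-2W\lambda_W(r).
\end{equation}
If $\lambda_W(r)=0$, then \eqref{block} holds by monotonicity.

\emph{Step 3: averaging.} If $t_n-t_k\ge W$, monotonicity gives
\[
W\big(\varphi(t_n)-\varphi(t_k)\big)\le\int_{t_n-W}^{t_n}\varphi-\int_{t_k}^{t_k+W}\varphi=\int_{t_k}^{t_n-W}\big(\varphi(r+W)-\varphi(r)\big)\,dr .
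\]
The last integrand is nonpositive, and it satisfies \eqref{block} at regular times. Using \eqref{nonreg} and $\lambda_W\le\mu_1$, we get
\[
\varphi(t_n)-\varphi(t_k)\le-2\int_{t_k}^{t_n}\lambda_W+(2+16\mu_1)\varepsilon t_n+D .
\]
With $D\ge2\mu_1W$, this also holds when $t_n-t_k<W$.

The zero input gives $L(t_k,t_k+T;x)\le D|x|^2$, and \eqref{subexp} gives $\gamma(t_n)\le D\ex^{c_0\varepsilon t_n}$. Together with \eqref{Lbounds} and Lemma~\ref{L:jumps}, these bounds yield
\[
|y(t_n)|^2\le D\exp\Big((5+c_0+16\mu_1)\varepsilon t_n-2\int_{t_k}^{t_n}\lambda_W\Big)|x|^2 .\qedhere
\]
\end{proof}

\subsection{Main result}
\begin{theorem}\label{T:main}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let $\mu_*>0$ be as in \eqref{mustar}. For every $\tau>0$ and $\mu_2\in(0,\mu_*)$ there is $T_0\ge\tau$ with the following property. For each $T\ge T_0$ there are $D_1,D_2>0$ such that, for all $y_0,\widehat y_0\in H$ and all choices of the times $t_n$ in Algorithm~\ref{alg},
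\begin{align}
|(y_{\rm orh}(t),z(t))|_{H\times H}&\le D_1\ex^{-\mu_2t}|(y_0,z_0)|_{H\times H},\qquad t\ge0,\label{main1}\\
|u_{\rm orh}|_{L^2(0,\infty;\R^M)}&\le D_2|(y_0,z_0)|_{H\times H}.\label{main2}
\end{align}
\end{theorem}
\begin{proof}
Choose $\varepsilon'>0$ with $\mu_2<\mu_*-2\varepsilon'$, and take $W$ and $T_0$ from Lemma~\ref{L:nominal}. Fix a run of the algorithm, and thereby an admissible sequence. Put $x_n:=\widehat y(t_n)$.

On $[t_n,t_{n+1}]$ the true state and the predicted state receive the same input. Hence
\begin{equation}\label{split}
y_{\rm orh}(t)=Y_{t_n+T}(t,t_n)x_n-\Phi(t,t_n)z(t_n).
\end{equation}
It follows that
\[
x_{n+1}=F_nx_n+d_{n+1},\qquad d_{n+1}:=z(t_{n+1})-\Phi(t_{n+1},t_n)z(t_n).
\]
Set $d_0:=\widehat y_0$ and $E:=|(y_0,z_0)|_{H\times H}$. Assumption~\ref{A3}, \eqref{energy} and $\lambda_W\le\mu_1$ give
\[
|d_k|\le D\ex^{-\mu_1t_k}E\le D\exp\Big(-\int_0^{t_k}\lambda_W\Big)E .
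\]
Since $x_n=\sum_{k=0}^nF_{n-1}\cdots F_kd_k$, Lemma~\ref{L:nominal} yields
\[
|x_n|\le D(n+1)\exp\Big(\varepsilon't_n-\int_0^{t_n}\lambda_W\Big)E\le D\ex^{-\mu_2t_n}E .
\]
In the last step we used $n\le t_n/\tau$ and $\int_0^t\lambda_W\ge(\mu_*-\varepsilon')t-D$.

Comparison with the zero input gives
\[
|u_{\rm orh}|_{L^2(t_n,t_{n+1})}^2\le\cV(t_n,t_n+T;x_n)\le D|x_n|^2 .
\]
Summing over $n$, with $t_n\ge n\tau$, proves \eqref{main2}. By \eqref{energy} and \eqref{split}, $|y_{\rm orh}(t)|\le D(|x_n|+|z(t_n)|)$ on $[t_n,t_{n+1}]$. Since $t-t_n\le T$ and $\mu_2<\mu_1$, this proves \eqref{main1}.
\end{proof}

\begin{remark}\label{R:T0}
The choice of $T_0$ used only $\tau,\mu_1,\mu_2$, the operator $A$, the bounds in Assumption~\ref{A2}, the sequence $(\overline\lambda_W)$, and a majorant of $\delta(R)$ tending to zero.
\end{remark}

\section{Stationary ergodic coefficients}\label{S:erg}

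\subsection{Assumptions}
Let $\theta$ be an invertible, measure-preserving, ergodic map of a probability space $(\Xi,\mathcal F,\mathbb P)$.

\begin{assumption}\label{A5}
The tuple $\mathfrak c=(\Arc,B,Q,\cZ)$ is strongly measurable in $(t,\omega)\in[0,\infty)\times\Xi$ and satisfies Assumption~\ref{A2} with deterministic bounds. The operators $\cZ(t,\omega)$ are uniformly bounded in $\cL(H,\R^S)$, and
\[
\mathfrak c(t+1,\omega)=\mathfrak c(t,\theta\omega).
\]
\end{assumption}
This covers, for example, $1$-periodic coefficients and bounded coefficients that are independent and identically distributed on the intervals $[k,k+1)$. Algorithm~\ref{alg} is run separately for each $\omega$. Galerkin approximation shows that solutions depend measurably on $\omega$. So do the quantities below, which are obtained from solutions by countable infima, suprema and limits.

Let $y(\cdot;x,u)$ solve \eqref{sys} with $y_0=x$. Consider the following conditions, each required almost surely.
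\begin{itemize}
\item[(S)] For every $x\in H$, $\inf_{u\in L^2(0,n;\R^M)}|y(n;x,u)|\to0$ as the integer $n\to\infty$.
\item[(D$_\cZ$)] If $\cZ\Phi(\cdot,0)x=0$ almost everywhere in $(0,\infty)$, then $\Phi(t,0)x\to0$ as $t\to\infty$.
\item[(D$_Q$)] The same holds with $Q$ in place of $\cZ$.
\end{itemize}
They contain no rate of decay and no bound on the inputs.

\subsection{Auxiliary results}
The first lemma is deterministic.

\begin{lemma}\label{L:obs}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\cZ\in L^\infty(0,\infty;\cL(H,\R^S))$, and let $\gamma_\cZ$ be tight. Then there is an operator $\fI(t)$, depending only on the coefficients on $[0,t]$, for which Assumption~\ref{A3} holds with every positive $\mu_1$ smaller than the positive number
\[
\liminf_{t\to\infty}\frac1{2c_Vt}\int_0^t\frac{dr}{\gamma_\cZ(r)} .
\]
\end{lemma}
\begin{proof}
In this proof, $\cE_t$ is defined with $\cZ$ in place of $Q$. Given $\xi\in H$, let $y\in\cW(0,t)$ be the Riesz representative of $\widetilde y\mapsto(\widetilde y(t),\xi)_H$ for the norm $\cE_t^{1/2}$. Set $P(t)\xi:=y(t)$. Thus $P(t)$ is the evaluation map at $t$ composed with its adjoint. It is symmetric and nonnegative, with $\|P(t)\|\le\gamma_\cZ(t)$ and $(P(t)\xi,\xi)_H=\cE_t(y)$.

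If $p$ solves
\begin{equation}\label{adj}
-\dot p+Ap+\Arc^*p=-\cZ^*\cZ y,\qquad p(t)=\xi,
\end{equation}
then, for all $\widetilde y\in\cW(0,t)$,
\begin{equation}\label{dual}
(\widetilde y(t),\xi)_H=(\widetilde y(0),p(0))_H+\int_0^t\big(\langle\cD\widetilde y,p\rangle+(\cZ\widetilde y,\cZ y)\big).
\end{equation}
The pair $(\widetilde y(0),\cD\widetilde y)$ is arbitrary. So $y$ is the Riesz representative if and only if $y(0)=p(0)$ and $\cD y=Ap$. These conditions and the differential equation in \eqref{adj} restrict to $(0,s)$. Therefore
\[
y(s)=P(s)p(s),\qquad(P(s)p(s),p(s))_H=\cE_s(y),\qquad0<s\le t.
\]
In particular, $P(t)\xi-P(s)\xi=y(t)-y(s)+P(s)(p(s)-\xi)$. So $P$ is strongly left-continuous, and $\fI:=-P\cZ^*$ is measurable and locally bounded.

Taking $\widetilde y=z$ in \eqref{dual} gives $(z(t),\xi)_H=(z_0,p(0))_H$. Moreover, $\cE_0(y)=|p(0)|^2$ and
\[
\tfrac{d}{ds}\cE_s(y)\ge|p(s)|_V^2\ge\frac{\cE_s(y)}{c_V\gamma_\cZ(s)} .
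\]
Consequently,
\[
|z(t)|^2\le\gamma_\cZ(t)\exp\Big(-\int_0^t\frac{dr}{c_V\gamma_\cZ(r)}\Big)|z_0|^2 .
\]
By tightness, the lower limit in the statement is positive, and \eqref{subexp} gives $\log\gamma_\cZ(t)=o(t)$.
\end{proof}

We use Birkhoff's ergodic theorem, and Kingman's theorem \cite{Kin73} in the following form. If $f_n\colon\Xi\to[-\infty,\infty)$ are measurable, $f_{n+m}\le f_n+f_m\circ\theta^n$, and $\mathbb Ef_1^+<\infty$, then $f_n/n\to\inf_n\mathbb Ef_n/n$ almost surely.

\begin{lemma}\label{L:sub}
\textup{(i)} Let $0\le\fa_n\le C^n$ be measurable, with $\fa_{n+m}\le\fa_n\cdot\fa_m\circ\theta^n$ and $\fa_n\to0$ almost surely. Then $\mathbb E\log\fa_n<0$ for some $n$.

\textup{(ii)} Let $\log q$ be bounded and measurable, with $\mathbb E\log q<0$, and let $n\ge1$. Almost surely, among any $n$ consecutive integers there is an $i$ for which $\prod_{j=0}^{k-1}q(\theta^{i+jn}\omega)$ decays exponentially in $k$. The same holds for $\theta^{-1}$.
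\end{lemma}
\begin{proof}
(i) For some $N$, the event $\{\fa_n\le1/2\text{ for all }n\ge N\}$ has positive probability. Almost every orbit visits it with positive frequency. Keeping every $N$th visit, we obtain times $n_j=O(j)$ with $n_{j+1}-n_j\ge N$. Then $\fa_{n_j}\le2^{1-j}\fa_{n_1}$, so the limit in Kingman's theorem is negative.

(ii) By Birkhoff's theorem for $\theta^n$, the averages $k^{-1}\sum_{j<k}\log q(\theta^{i+jn}\omega)$ converge for each $i$. Since $\theta$ is ergodic, the mean of the limits over $n$ consecutive values of $i$ is $\mathbb E\log q<0$.
\end{proof}

\begin{lemma}\label{L:tight}
Let Assumptions~\ref{A1} and~\ref{A5} hold.

\textup{(i)} Under \textup{(S)}, $\beta(0,\omega)<\infty$ almost surely.

\textup{(ii)} Under \textup{(D$_Q$)}, there is an almost surely finite random variable $\widetilde\gamma$ such that, almost surely, $\gamma(l,\omega)\le\widetilde\gamma(\theta^l\omega)$ for all $l\in\N$. The same holds for $\gamma_\cZ$ under \textup{(D$_\cZ$)}.
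\end{lemma}
\begin{proof}
(i) The function $\pi_n^\omega(x):=\inf_u|y(n;x,u)|$ is a continuous seminorm, being the distance from $\Phi(n,0)x$ to a subspace. Put $\fa_n:=\sup_{\mathbb B}\pi_n^\omega$. Concatenation of inputs shows that $(\fa_n)$ is submultiplicative.

By (S) and the uniform boundedness principle, $\pi_n^{\theta\omega}\to0$ uniformly on compact sets. The set $\Phi(1,0)\mathbb B$ is relatively compact, and $\fa_{n+1}\le\sup_{\Phi(1,0)\mathbb B}\pi_n^{\theta\omega}$. Hence $\fa_n\to0$. Fix $n$ with $\mathbb E\log\fa_n<0$, by Lemma~\ref{L:sub}.

By Dini's theorem on the closure of $\Phi(n,0)\mathbb B$,
\[
\fa_{n,N}:=\sup_{x\in\mathbb B}\ \inf_{|u|_{L^2}\le N}|y(n;x,u)|\ \downarrow\ \fa_n\qquad\text{as }N\to\infty .
\]
By monotone convergence, $q:=\fa_{n,N}+1/N$ satisfies $\mathbb E\log q<0$ for some $N$. On $[k,k+n]$, any state $x$ can be steered to a state of norm at most $q(\theta^k\omega)|x|$ by an input of norm at most $N|x|$. The cost is at most $C|x|^2$, with $C$ deterministic. Use the zero input up to the time $i\in\{0,\dots,n-1\}$ given by Lemma~\ref{L:sub}(ii), and these inputs on consecutive intervals afterwards. The costs are summable, uniformly for initial states in $\mathbb B$.

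(ii) Let $X(\omega)$ be the closed subspace of all $x$ with $Q\Phi(\cdot,0)x=0$ on $(0,\infty)$, and put
\[
\fb_n:=\sup\{|\Phi(n,0)x|\mid x\in\mathbb B\cap X(\omega)\}.
\]
Since $\Phi(n,0)X(\omega)\subseteq X(\theta^n\omega)$, this sequence is submultiplicative. By (D$_Q$), the operators $\Phi(n+1,1)$ tend to zero pointwise on $X(\theta\omega)$, hence uniformly on its compact subsets. As in (i), $\fb_n\to0$. We claim that
\[
\fb_{n,N}:=\sup_{x\in\mathbb B}\big(|\Phi(n,0)x|-N|Q\Phi(\cdot,0)x|_{L^2(0,N)}\big)\ \downarrow\ \fb_n\qquad\text{as }N\to\infty .
\]
Clearly $\fb_{n,N}\ge\fb_n\ge0$. Let $x_N$ attain the supremum up to $1/N$. Then $|Q\Phi(\cdot,0)x_N|_{L^2(0,N)}=O(1/N)$, so every weak limit point of $(x_N)$ lies in $\mathbb B\cap X(\omega)$. The compactness of $\Phi(n,0)$ proves the claim, which also shows that $\fb_n$ is measurable.

As before, there are integers $N\ge n$ such that $q:=\fb_{n,N}+1/N$ satisfies $\mathbb E\log q<0$. Let $l\in\N$ and $\cE_l(y)\le1$. For integers $k\ge0$ with $k+N\le l$, compare $y$ with $\Phi(\cdot,k)y(k)$ by \eqref{energy}. The definition of $\fb_{n,N}$ gives
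\begin{equation}\label{rec}
|y(k+n)|\le q(\theta^k\omega)|y(k)|+C ,
\end{equation}
with $C$ deterministic. For $N\le i<N+n$, set
\[
\Gamma_i(\omega):=\sum_{m\ge0}\ \prod_{j=0}^{m-1}q(\theta^{-i-jn}\omega)\ge1 .
\]
By Lemma~\ref{L:sub}(ii), $\min_i\Gamma_i<\infty$ almost surely.

If $l\ge i$, iterate \eqref{rec} over the nonnegative times $k=l-i-jn$. The earliest of them is less than $n$, and there $|y(k)|\le C$ by \eqref{energy}. This gives $|y(l-i+n)|\le C\Gamma_i(\theta^l\omega)$. Since $0\le i-n<N$, another use of \eqref{energy} gives $|y(l)|\le C\Gamma_i(\theta^l\omega)$. For $l<i$ this bound follows from \eqref{energy} alone. We may thus take $\widetilde\gamma=C\min_i\Gamma_i^2$. The proof for $\cZ$ is identical.
\end{proof}

\subsection{Characterization of the stabilizing property}
\begin{theorem}\label{T:erg}
Let Assumptions~\ref{A1} and~\ref{A5} hold. The following are equivalent.
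\begin{enumerate}
\item[(a)] Conditions \textup{(S)}, \textup{(D$_\cZ$)} and \textup{(D$_Q$)} hold.
\item[(b)] Almost surely, Assumptions~\ref{A3} and~\ref{A4} hold with the injection of Lemma~\ref{L:obs} and with deterministic $\mu_1,\mu_*>0$. For all $\tau>0$ and $\mu_2\in(0,\mu_*)$ there is a deterministic $T_0$ such that, almost surely, \eqref{main1} and \eqref{main2} hold for every $T\ge T_0$ and every admissible sequence. The constants $D_1,D_2$ may depend on $\omega$ and $T$.
\item[(c)] For almost every $\omega$ there are $T\ge\tau>0$ and a locally bounded injection such that Algorithm~\ref{alg}, with $t_n=n\tau$, gives $y_{\rm orh}(t)\to0$ for all $y_0,\widehat y_0\in H$.
\end{enumerate}
If these hold and, for some $\mu_\infty>0$, almost surely $\sup_{t\ge0}\ex^{\mu_\infty t}\|Y(t,0)\|<\infty$, then $\mu_*\ge\min\{\mu_1,\mu_\infty\}$.
\end{theorem}
\begin{proof}
Assume (a). We have $\beta(l,\omega)=\beta(0,\theta^l\omega)$. By Lemma~\ref{L:tight} and \eqref{slow}, there is an almost surely finite random variable $\kappa\ge1$ with
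\[
\max\{\beta(t),\gamma(t),\gamma_\cZ(t)\}\le\kappa(\theta^l\omega),\qquad t\in[l,l+1],\quad l\in\N .
\]
By Birkhoff's theorem, almost surely all three functions are tight and $\delta(R)\le\mathbb P(\kappa>R)$ for all integers $R\ge1$. Also, Lemma~\ref{L:obs} applies with any positive $\mu_1<(2c_V)^{-1}\mathbb E\kappa^{-1}$.

Since $\lambda_W(r+1,\omega)=\lambda_W(r,\theta\omega)$, we have $\overline\lambda_W=\mathbb E\int_0^1\lambda_W\,dr$ almost surely. Theorem~\ref{T:main} and Remark~\ref{R:T0} give (b).

Under the final hypothesis, write $Y(r+W,r)=Y(r+W,1)Y(1,r)$ for $r\in[0,1]$. By stationarity, $\liminf_{W\to\infty}\lambda_W(r)\ge\min\{\mu_1,\mu_\infty\}$ almost surely. Fatou's lemma gives the bound on $\mu_*$.

Clearly (b) implies (c), and (c) implies (S). Assume (c) and let $\cZ\Phi(\cdot,0)x=0$. With $(y_0,\widehat y_0)=(x,0)$, induction over the steps shows that $\widehat y=0$ and $u_{\rm orh}=0$. Hence $\Phi(t,0)x=y_{\rm orh}(t)\to0$, which is (D$_\cZ$). Finally, let $Q\Phi(\cdot,0)x=0$ and take $y_0=\widehat y_0=x$. Then $z=0$, and at every step the zero input has zero cost and is optimal. Again $\Phi(t,0)x=y_{\rm orh}(t)\to0$, which is (D$_Q$).
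\end{proof}

\begin{remark}
Suppose that, for almost every $\omega$, some causal output feedback with a well-posed closed loop achieves $y(t)\to0$ for all $y_0$. It may be nonlinear and may use the entire future of the coefficients. Then (S) holds. So does (D$_\cZ$): if $\cZ\Phi(\cdot,0)x=0$, the initial states $x$ and $0$ generate the same output and input, and the two trajectories differ by $\Phi(\cdot,0)x$. Hence Theorem~\ref{T:erg}(b) holds with $Q=\cZ$, and also with $Q$ the identity of $H$.
\end{remark}

\section{Example of application}\label{S:ex}
On the interval $(0,1)$, with homogeneous Dirichlet or Neumann conditions, consider
\begin{equation}\label{pde}
\partial_ty-\nu\partial_x^2y+ay+b\,\partial_xy=\chi_{\rm a}(t)u(t)1_{(0,\xi)},\qquad w(t)=\chi_{\rm s}(t)\int_0^\xi y(x,t)\,dx .
\end{equation}
Here $\nu>0$ and $M=S=1$. The signals $\chi_{\rm a},\chi_{\rm s}\in\{0,1\}$ indicate whether the devices are in service. We take $H=L^2(0,1)$, $V=H_0^1(0,1)$ or $H^1(0,1)$, $A=-\nu\partial_x^2+1$, $\Arc=a-1+b\,\partial_x$, and $Q=\cZ$.

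We suppose that $(a,b,\chi_{\rm a},\chi_{\rm s})$ is jointly measurable in $(x,t,\omega)$, uniformly bounded, and stationary as in Assumption~\ref{A5}. Then Assumptions~\ref{A1} and~\ref{A5} hold.

\subsection{One actuator and one sensor}
\begin{corollary}\label{C:one}
Suppose that, with positive probability, there is an open time interval on which $a$ and $b$ do not depend on $t$ and $\chi_{\rm a}=1$. Suppose the same for $\chi_{\rm s}$. Then, for almost every $\xi\in(0,1)$, statement \textup{(b)} of Theorem~\ref{T:erg} holds for \eqref{pde}.
\end{corollary}
\begin{proof}
Passing to rational endpoints, we may take the two intervals deterministic. On such an interval, and on the corresponding event, the operator $-\nu\partial_x^2+b\,\partial_x+a$ is self-adjoint for the weight $\varrho(x)=\exp(-\nu^{-1}\int_0^xb)$. By Sturm--Liouville theory, its eigenvalues $\alpha_j$ are simple and each eigenfunction $\phi_j$ has finitely many zeros. By Rolle's theorem,
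\begin{equation}\label{modes}
\int_0^\xi\phi_j\varrho\,dx\ne0\quad\text{and}\quad\int_0^\xi\phi_j\,dx\ne0\qquad\text{for all }j,
\end{equation}
except for countably many $\xi$. By Fubini's theorem, for almost every $\xi$, \eqref{modes} holds almost surely on both events.

We now use the classical argument of \cite{Fat66}. The output of a free solution is a Dirichlet series in $\ex^{-\alpha_jt}$. If it vanishes on an interval, all its coefficients vanish. By \eqref{modes}, a free solution with zero output therefore vanishes on the sensor interval. The same argument for the adjoint equation, whose eigenfunctions are $\varrho\phi_j$, shows that the states reachable on the actuator interval are dense in $H$.

By ergodicity, almost every realization contains an interval of each kind. After the actuator interval, the infimum in (S) is zero. After the sensor interval, every free solution with zero output is zero. Thus Theorem~\ref{T:erg}(a) holds.
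\end{proof}

There is no restriction on the size of $a$ and $b$. The devices may be in service for an arbitrarily small positive fraction of the time, and the outages may have unbounded lengths.

\subsection{A case where the uniform hypotheses fail}
Take Dirichlet conditions, $\nu=1$, $\xi=1/2$, $\chi_{\rm a}=\chi_{\rm s}=1$, and a constant $a<-16\pi^2$. On each interval $[k,k+1)$, independently, let $b=2$ with probability $p\in(0,1)$ and $b=0$ otherwise. The operators $B$, $\cZ$ and $Q$ are now constant in time, as in \cite{AR24}.

For $b=2$ we have $\phi_j=\ex^x\sin(j\pi x)$ and $\varrho=\ex^{-2x}$. The integrals in \eqref{modes} are
\[
\int_0^{1/2}\ex^{\sigma x}\sin(j\pi x)\,dx=\frac{j\pi+\ex^{\sigma/2}\big(\sigma\sin\frac{j\pi}2-j\pi\cos\frac{j\pi}2\big)}{1+j^2\pi^2},\qquad\sigma=\pm1 .
\]
The numerator is $j\pi(1\pm\ex^{\sigma/2})$ for even $j$ and $j\pi\pm\ex^{\sigma/2}$ for odd $j$, so it never vanishes. By the proof of Corollary~\ref{C:one}, every sufficiently long deterministic horizon gives almost sure exponential stabilization.

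For $b=0$, the mode $\sin(4\pi x)$ is orthogonal to $1_{(0,1/2)}$. It produces no output, and it grows at the rate $-a-16\pi^2>0$ whatever the input is. Almost surely there are arbitrarily long intervals with $b=0$. So the system is neither uniformly stabilizable nor uniformly detectable. The hypotheses RH2 and RH3 of \cite{AR26} cannot both hold either, for any $Q$: together they would bound the $L^2$-norm of the optimal state uniformly in the initial time and the horizon.

\section{Conclusions}\label{S:concl}
For linear parabolic-like equations with bounded coefficients and an exponential observer, tightness of $\beta$ and $\gamma$ suffices for ORHC with a long fixed horizon. For ergodic coefficients and sensors bounded on $H$, this leads to necessary and sufficient conditions.

\subsection{On the tightness assumption}\label{S:sharp}
For no fixed $d\in(0,1)$ can Assumption~\ref{A4} be relaxed to $\lim_{R\to\infty}\delta(R)\le d$. Take $H=V=\R$, $Q=\cZ=1$, and
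\[
\dot y=a(t)y+\chi(t)u .
\]
Divide time into cycles of lengths $k=1,2,\dots$. In cycle $k$, let $(a,\chi)=(0,1)$ during an active period of length $(1-d)k$, and let $(a,\chi)=(2/d,0)$ afterwards.

A large constant gain gives a uniform exponential observer, and $\gamma$ is bounded. One active time unit suffices to steer $x$ to zero at cost $4x^2/3$. Hence $\beta$ is finite and $\delta(R)\le d$ for large $R$. Moreover, the feedback $u=-\kappa y$ with $\kappa(1-d)>2$ gives exponential decay from time zero.

Now run Algorithm~\ref{alg} with any $T$ and $\widehat y_0=y_0\ne0$. On $[t_n,t_{n+1})$ we have $u_{\rm orh}=-\chi\Pi y_{\rm orh}$, where $\Pi(t)=\cV(t,t_n+T;1)$ is bounded by a constant $C_T$. If $[t,t+T]$ lies in an active period, then $\Pi(t)=\tanh(t_n+T-t)\le1$. So $\log|y_{\rm orh}|$ increases by at least $2k-k-TC_T$ over cycle $k$, and the state is unbounded. In particular, stabilizability from time zero alone is not enough.

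\subsection{On the scope of the results}
The estimate \eqref{main1} starts at time zero. The examples of Section~\ref{S:ex} show that it cannot in general be uniform in the initial time. The constants $D_1,D_2$ depend on the whole coefficient path, and we prove no moment bounds for them. The gain in Lemma~\ref{L:obs} is only shown to be locally bounded. The controller needs the coefficients, including actuator outages, $T$ time units ahead. Inexact forecasts, input constraints and nonlinear equations are not treated here.

\end{document}
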